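\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hone}{H^1(\mu)}
\newcommand{\wce}{\mathrm{wce}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Sharp asymptotics of the Poincar\'e quadrature for $\Hone$\\ on a compact interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability distribution on $[a,b]$ with density $\rho$. The Poincar\'e quadrature of Roustant, L\"uthen and Gamboa is the $n$-point rule that integrates exactly the first $2n$ eigenfunctions of the reproducing kernel of $\Hone$. They showed that its worst-case error is equivalent to $\frac{b-a}{2\sqrt3}n^{-1}$ when $\mu$ is uniform. We prove that the same equivalent, with the same constant, holds as soon as $\rho\in L^p$ and $1/\rho\in L^q$ with $2/p+1/q<1$. No continuity is needed. The threshold is sharp: when $2/p+1/q>1$, even the order $n^{-1}$ can fail. Under the sole assumption $1/\rho\in L^1$, the nodes are asymptotically evenly spaced, the weights reproduce the density, and the rule is asymptotically optimal only for the uniform distribution.

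When $\rho$ is positive and $\rho'$ has bounded variation, we obtain the next term. The nodes differ from the zeros of the $n$-th eigenfunction by a shift of order $n^{-1}$, given by the conjugate function of $\log\rho$. The error equals $\frac{b-a}{2\sqrt3}n^{-1}(1-\kappa/n+O(n^{-2}))$, where $\kappa$ is explicit and is positive unless $\mu$ is uniform.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Motivation.}
One-dimensional quadratures adapted to a probability distribution are the building blocks of the cubature rules used in uncertainty quantification. For integrands with one derivative, Roustant, L\"uthen and Gamboa \cite{RLG} proposed to replace the polynomials of Gaussian quadrature by the eigenfunctions attached to the Poincar\'e inequality. Their main result identifies these functions with the Mercer eigenfunctions of the Sobolev space, when the density is positive, continuous and piecewise $C^1$. The accuracy of the resulting rule, however, was determined only for the uniform distribution.

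\paragraph{Problem considered.}
Let $\mu$ have density $\rho$ on $[a,b]$, and put $\ell=b-a$. The space $\Hone$ is normed by $\|f\|_{\Hone}^2=\int(f^2+f'^2)\,d\mu$. The worst-case error of a rule $\sigma=\sum_{i=1}^nw_i\delta_{x_i}$ is
$$\wce(\sigma)=\sup_{\|f\|_{\Hone}\le1}\Big|\int f\,d\mu-\int f\,d\sigma\Big|.$$
We write $\wce(n)$ for the error of the Poincar\'e quadrature with $n$ nodes, and $r(n)$ for the infimum of the error over all rules with $n$ nodes.

For uniform $\mu$, it is proved in \cite{RLG} that the Poincar\'e quadrature is the midpoint rule, that $\wce(n)\sim\ell/(2\sqrt3\,n)$ and, on $[0,1]$, that $\wce(n)/r(n)\to1$. For other distributions, that paper bounds $\wce(n)^2$ by the uniform remainder of the Mercer series, which cannot give a better rate than $n^{-1/2}$. It also reports numerical observations: an error of order $n^{-1}$, nearly equidistant nodes, weights that follow the density, and a small drift of the nodes towards regions of high probability. Our aim is to prove and quantify these observations, and to find their range of validity.

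\paragraph{Results for a general distribution.}
Theorem~\ref{thm:main} shows that $\wce(n)\sim\ell/(2\sqrt3\,n)$ for every distribution considered in \cite{RLG}, and for many discontinuous, unbounded or vanishing densities. In terms of the conditions $\rho\in L^p$, $1/\rho\in L^q$, the statement is true if $2/p+1/q<1$ and false if $2/p+1/q>1$. We do not settle the critical line $2/p+1/q=1$. As a consequence, asymptotic optimality characterizes the uniform distribution. For densities bounded above and below, it is restored by using a weighted Poincar\'e inequality (Corollary~\ref{cor:opt}).

\paragraph{Results for a regular density.}
Theorem~\ref{thm:reg} locates every node up to $O(n^{-3/2})$, gives every weight up to a relative error $O(n^{-1/2})$, and provides a two-term expansion of $\wce(n)$.

\paragraph{Difficulty and method.}
Products of eigenfunctions are in general not finite sums of eigenfunctions, so the usual theory of Gaussian quadrature does not apply. We study instead the difference between the distribution functions of $\mu$ and of the rule. It has a spectral gap for a dual operator, and its derivative is bounded above by $\rho$. After magnification by $n$ around a typical point, the rule becomes a positive measure on $\R$ with a spectral gap. Such a measure has no hole longer than a critical length, and if it has a hole of that length it is a lattice. Counting the nodes shows that this extremal case occurs around most points.

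\paragraph{Links with literature.}
Positive rules that are exact on the first eigenfunctions are known to have the optimal order of error on compact manifolds \cite{BCCGST}, and on more general spaces under heat kernel bounds \cite{Mhaskar}. These results do not identify the constant or the spacing of the nodes. For polynomials, even spacing of Gaussian nodes is classical \cite{Szego,LastSimon}, and Lubinsky \cite{Lubinsky} combined rescaling with an extremal problem for band-limited functions. The asymptotics of $r(n)$ go back, under regularity assumptions, to Sacks and Ylvisaker \cite{SY}; see also \cite{Ritter}. Our proofs borrow the localization of spectral multipliers by the wave equation \cite{CGT,CS}, the iteration behind Roe's theorem \cite{Roe}, a minorant of Beurling--Selberg type \cite{Vaaler}, and the Bernstein--Szeg\H{o} approximation \cite{Szego}. We know of no earlier determination of the asymptotic error of the Poincar\'e quadrature for a non-uniform distribution.

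\paragraph{Paper organization.}
Section~\ref{sec:back} defines the quadrature for rough densities and rewrites its error. Section~\ref{sec:main} states and proves the main result. Section~\ref{sec:opt} makes the comparison with optimal rules. Section~\ref{sec:reg} treats regular densities.

\section{Background}\label{sec:back}

\begin{defi}
We denote by $\cR$ the set of probability distributions on $[a,b]$ with a density $\rho$ such that $1/\rho\in L^1(a,b)$. For $\mu\in\cR$ we put $d\nu=dx/\rho$ and $F(x)=\mu([a,x])$.
\end{defi}

\subsection{Poincar\'e basis}

Let $\mu\in\cR$. The Neumann problem
\begin{equation}\label{eq:SL}
-(\rho\varphi')'=\lambda\rho\varphi,\qquad(\rho\varphi')(a)=(\rho\varphi')(b)=0,
\end{equation}
is a regular Sturm--Liouville problem, and we use the following facts \cite[Chapter 4]{Zettl}. The eigenvalues $0=\lambda_0<\lambda_1<\cdots$ are simple. The normalized eigenfunctions $\varphi_0=1,\varphi_1,\dots$ form a Hilbert basis of $L^2(\mu)$, called the Poincar\'e basis. The function $\varphi_m$ has exactly $m$ zeros, all in $(a,b)$. Weyl's law $\sqrt{\lambda_m}\sim\pi m/\ell$ holds \cite{AM}. Finally, each $\lambda_m$ depends continuously on $(\rho,1/\rho)\in L^1\times L^1$ \cite{KWZ}.

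The next statement extends the setting of \cite{RLG} to $\cR$. It is essentially classical \cite{GK}, and the count of zeros follows Sturm and Liouville \cite{BH}.

\begin{prop}[Mercer representation and $T$-system]\label{prop:mercer}
For $\mu\in\cR$, the space $\Hone$ has the continuous reproducing kernel $K(x,y)=\sum_{m\ge0}(1+\lambda_m)^{-1}\varphi_m(x)\varphi_m(y)$, and the series converges uniformly on $[a,b]^2$. A non-zero combination of $\varphi_0,\dots,\varphi_N$ has at most $N$ zeros in $[a,b]$.
\end{prop}

\begin{proof}
The inequality $|f(x)-f(y)|^2\le\nu([x,y])\int f'^2d\mu$ shows that evaluations are bounded and depend continuously on the point, in norm. So $K$ exists and is continuous. Since $\langle\varphi_m,f\rangle_{\Hone}=(1+\lambda_m)\int\varphi_mf\,d\mu$, the functions $\varphi_m/\sqrt{1+\lambda_m}$ form a Hilbert basis of $\Hone$. This gives the series. Uniformity follows from Dini's theorem on the diagonal and the Cauchy--Schwarz inequality.

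Let $f=\varphi_N+\sum_{m<N}c_m\varphi_m$, with $N\ge1$, have at least $Z$ zeros. The continuous function $\rho f'$ vanishes at $a$, at $b$ and between these zeros. Hence $Lf=-(\rho f')'/\rho$ has at least $Z$ zeros, and so does $f_k=\lambda_N^{-k}L^kf$ for every $k$. Now $f_k\to\varphi_N$ and $\rho f_k'\to\rho\varphi_N'$ uniformly, and $\rho\varphi_N'\neq0$ at the $N$ zeros of $\varphi_N$. Thus $Z\le N$.
\end{proof}

\subsection{Poincar\'e quadrature and its error}

By Proposition~\ref{prop:mercer} and the theory of principal representations \cite[Chapter II]{KS}, there is a rule
$$\sigma_n=\sum_{i=1}^nw_i\delta_{x_i},\qquad a<x_1<\dots<x_n<b,\qquad w_i>0,$$
which is exact on $\varphi_0,\dots,\varphi_{2n-1}$. It is the only measure with at most $n$ atoms that has this property. This is the \emph{Poincar\'e quadrature}. We set
$$D_n(x)=F(x)-\sigma_n([a,x]),\qquad E_n=\int_a^bD_n^2\,d\nu .$$

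\begin{lem}\label{lem:D}
The functions $\psi_m=\rho\varphi_m'$, $m\ge1$, form an orthogonal basis of $L^2(\nu)$, and $D_n$ lies in the closed span of $(\psi_m)_{m\ge2n}$. Moreover
\begin{equation}\label{eq:wceE}
(1+1/\lambda_{2n})^{-1}E_n\le\wce(n)^2\le E_n .
\end{equation}
For any rule $\sigma$ of total mass one, $\wce(\sigma)^2\le\int(F(x)-\sigma([a,x]))^2d\nu(x)$.
\end{lem}

\begin{proof}
The map $f\mapsto\rho f'$ is continuous from $\Hone$ onto $L^2(\nu)$, and $\int\psi_m\psi_jd\nu=\lambda_m\delta_{mj}$. This gives the basis. If $\sigma$ has mass one, then $\int f\,d(\sigma-\mu)=\int f'(x)(F(x)-\sigma([a,x]))dx$, which gives the last claim. In particular $\int D_n\psi_md\nu=s_m:=\int\varphi_md\sigma_n$ for $m\ge1$, and $s_m=0$ for $1\le m<2n$. Therefore $E_n=\sum_{m\ge2n}s_m^2/\lambda_m$, whereas $\wce(n)^2=\sum_{m\ge2n}s_m^2/(1+\lambda_m)$.
\end{proof}

An affine map from $[0,\pi]$ to $[a,b]$ transports the Poincar\'e quadrature and multiplies $E_n$ by $(\ell/\pi)^2$. In view of \eqref{eq:wceE}, we may take $[a,b]=[0,\pi]$ in the proofs of the two theorems.

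\section{Poincar\'e quadrature for a general distribution}\label{sec:main}

\subsection{Main result}

Let $V_i$ be the set of points of $[a,b]$ whose nearest node is $x_i$. We extend $\rho$, $\mu$, $\nu$ and $\sigma_n$ to $\R$ by successive reflections in the endpoints. For a positive measure or density $\tau$, its maximal function is $M\tau(x)=\sup_{t>0}\tau([x-t,x+t])/(2t)$.

\begin{thm}[Asymptotics of the Poincar\'e quadrature]\label{thm:main}\leavevmode
\begin{itemize}
\item[(i)] For every $\mu\in\cR$,
$$\sum_{i=1}^{n-1}\Big|x_{i+1}-x_i-\frac\ell n\Big|\to0,\qquad\sum_{i=1}^n|w_i-\mu(V_i)|\to0,\qquad\liminf_{n\to\infty}n\,\wce(n)\ge\frac{\ell}{2\sqrt3}.$$
\item[(ii)] If moreover $\Phi=(M\rho)^2/\rho$ satisfies $\int_a^b\Phi\log^2(2+\Phi)\,dx<\infty$, then
\begin{equation}\label{eq:main}
\wce(n)\sim\frac{\ell}{2\sqrt3}\,\frac1n .
\end{equation}
In particular, \eqref{eq:main} holds if $\rho\in L^p$ and $1/\rho\in L^q$ for some $p,q\in[1,\infty]$ with $2/p+1/q<1$.
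\item[(iii)] If $p,q\in[1,\infty]$ and $2/p+1/q>1$, there is $\mu\in\cR$ with $\rho\in L^p$, $1/\rho\in L^q$ and $\limsup n\,\wce(n)=\infty$. For any positive sequence $\epsilon_n\to0$, there is $\mu\in\cR$ with $\limsup\wce(n)/\epsilon_n=\infty$.
\end{itemize}
\end{thm}

\begin{example}
Formula \eqref{eq:main} holds for every measurable density lying between two positive constants. This covers the class of \cite{RLG}, as well as histograms with positive heights. It also holds for Beta distributions with both parameters in $(0,2)$. Indeed, near each endpoint either $M\rho\le C\rho$ or $M\rho$ is bounded, so that $\Phi\in L^s$ for some $s>1$.
\end{example}

The rest of the section is the proof, with $[a,b]=[0,\pi]$.

\subsection{A pointwise bound}

We work on the circle $\T=\R/2\pi\Z$ and extend $D_n$ as an odd function, so that $D_n'=\mu-\sigma_n$. Let $\cA f=-\rho(f'/\rho)'$ be the self-adjoint operator of the Dirichlet form $\int_\T f'^2d\nu$ on $L^2(\T,\nu)$. Its semigroup preserves positivity and constants. The odd extension of $\psi_m$ satisfies $\cA\psi_m=\lambda_m\psi_m$. By Lemma~\ref{lem:D},
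\begin{equation}\label{eq:gap}
D_n\text{ belongs to the spectral subspace }[\lambda_{2n},\infty)\text{ of }\cA,\qquad\text{and}\quad\sqrt{\lambda_{2n}}\sim2n .
\end{equation}

We recall two localization estimates. Let $E,E'\subset\T$ be finite unions of arcs, at distance $\delta$ from each other. For $\xi=\alpha\,\mathrm{dist}(\cdot,E')$ and $u=e^{-t\cA}f$,
$$\frac d{dt}\int e^{2\xi}u^2d\nu=-2\int e^{2\xi}(u'^2+2\xi'uu')\,d\nu\le2\alpha^2\int e^{2\xi}u^2d\nu .$$
The choice $\alpha=\delta/(2t)$ gives the Davies--Gaffney estimate
\begin{equation}\label{eq:DG}
\|\one_Ee^{-t\cA}\one_{E'}\|\le e^{-\delta^2/(4t)} .
\end{equation}
By \cite[Theorem 3.4]{CS}, it implies $\one_E\cos(t\sqrt\cA)\one_{E'}=0$ for $|t|<\delta$. Let $m$ be an even function with $\|m\|_*:=\sum_{j=0}^4\|m^{(j)}\|_{L^1(\R)}<\infty$. From $m(\sqrt\cA/n)=\frac1{2\pi}\int\hat m(t)\cos(t\sqrt\cA/n)dt$ we get, as in \cite{CGT},
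\begin{equation}\label{eq:CGT}
\|\one_E\,m(\sqrt\cA/n)\one_{E'}\|\le C\|m\|_*(1+n\delta)^{-3}.
\end{equation}

Put $G_n=2+M\rho+M(1/\rho)+M\sigma_n$. The weak type inequality for maximal functions gives, uniformly in $n$,
\begin{equation}\label{eq:weak}
|\{x\in\T:G_n(x)>t\}|\le C_\mu/t .
\end{equation}
Fix $x$ with $G:=G_n(x)<\infty$, and put $H=n|D_n(x)|$. Let $B_R$ be the set of points of $\T$ within distance $R/n$ of $x$, and write $\|f\|_E^2=n\int_Ef^2d\nu$. Then $n\nu(B_R)\le2GR$, and $n|D_n|\le H+2GR$ on $B_R$. Hence
\begin{equation}\label{eq:growth}
\|nD_n\|_{B_R}+H\|1\|_{B_R}\le C(H+G)G^{1/2}R^{3/2}\qquad(R\ge1).
\end{equation}
Split $D_n$ over $B_{2R}$ and the sets $B_{2^{k+1}R}\setminus B_{2^kR}$, $k\ge1$. Then \eqref{eq:CGT} and \eqref{eq:growth} yield
\begin{equation}\label{eq:mult}
\|m(\sqrt\cA/n)\,nD_n\|_{B_R}\le C\|m\|_*(H+G)G^{1/2}R^{3/2}\qquad(R\ge1).
\end{equation}
The constants $C$ in this subsection are absolute.

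\begin{lem}\label{lem:point}
If $\sqrt{\lambda_{2n}}\ge3n/2$, then $n|D_n(x)|\le C\,M\rho(x)\log G_n(x)$ whenever $G_n(x)<\infty$.
\end{lem}

\begin{proof}
Let $T=C_1\log G\ge1$, where $C_1$ is fixed below, and suppose that $H>16\,T\,M\rho(x)$. Since $M\rho\ge1/\pi$ and $|D_n|\le1$, we have $H>1$ and $4T/n<\pi/4$. Assume $D_n(x)>0$; the other case is symmetric, with intervals to the right of $x$. Put
$$J=[x-4T/n,\,x],\qquad J_0=[x-3T/n,\,x-T/n].$$
As $\sigma_n\ge0$, we have $nD_n\ge H-n\mu(J)\ge H/2$ on $J$. So $f=nD_n-H/2$ is non-negative on $J$. With $P=e^{-T\cA/n^2}$, this gives $Pf\ge P(\one_{J^c}f)$, that is,
\begin{equation}\label{eq:heat}
H/2\le P(nD_n)-P(\one_{J^c}f).
\end{equation}

We take the norm $\|\cdot\|_{J_0}$ of each term. Let $\eta$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $(-3/2,3/2)$. By \eqref{eq:gap}, $PD_n=m(\sqrt\cA/n)D_n$ with $m(k)=\eta(k)e^{-Tk^2}$, and $\|m\|_*\le Ce^{-T/2}$. So \eqref{eq:mult} applies to the first term on the right.

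For the second term, split $J^c$ into $B_{8T}\setminus J$ (index $k=0$) and the sets $B_{2^{k+3}T}\setminus B_{2^{k+2}T}$, $k\ge1$. The $k$-th piece is at distance at least $2^kT/n$ from $J_0$, so \eqref{eq:DG} gives it a factor $e^{-4^kT/4}$. Summing with the help of \eqref{eq:growth}, we find
$$\|P(nD_n)\|_{J_0}+\|P(\one_{J^c}f)\|_{J_0}\le Ce^{-T/4}T^{3/2}(H+G)G^{1/2}.$$

On the left of \eqref{eq:heat}, the Cauchy--Schwarz inequality gives $\|1\|_{J_0}^2\ge(2T)^2/(n\mu(J_0))\ge1/(2G)$. Therefore $H\le C_0e^{-T/8}G(H+G)$, with $C_0$ absolute. Choose $C_1$ so that $C_0G^{-C_1/8}\le G^{-2}/2$ for all $G\ge2$. Then $H\le H/4+1/2$, which contradicts $H>1$.
\end{proof}

\subsection{Local limits}

Let $x\in(0,\pi)$ be a Lebesgue point of both $\rho$ and $1/\rho$, with $0<\rho(x)<\infty$. We magnify around $x$ by setting
$$d_n(s)=\frac{nD_n(x+s/n)}{\rho(x)},\qquad\sigma_n^x(E)=\frac{n\,\sigma_n(x+E/n)}{\rho(x)},\qquad r_n(s)=\frac{\rho(x)}{\rho(x+s/n)} .$$
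Both $r_n$ and $1/r_n$ tend to $1$ in $L^1_{\rm loc}(\R)$.

\begin{lem}[The spectral gap passes to the limit]\label{lem:limit}
Suppose that $G_n(x)$ is bounded along a sequence of integers. Along a subsequence, $\sigma_n^x$ converges vaguely to a positive measure $\sigma$ with $\sigma([-R,R])\le CR$ for all $R>0$. Moreover, $d_n$ converges locally boundedly, and pointwise outside the atoms of $\sigma$, to a function $d$ with $d'=1-\sigma$. The Fourier transform of $d$ vanishes on $(-2,2)$.
\end{lem}

\begin{proof}
Here constants may depend on $x$ and on the bound for $G_n(x)$. We have $\sigma_n^x([-R,R])\le CR$ and $d_n'=1/r_n-\sigma_n^x$, and $d_n(0)$ is bounded by Lemma~\ref{lem:point}. Helly's theorem gives all the claims but the last.

Fix $0<k_0<k_1<k_2<2$. Let $\eta$ be smooth and even, equal to $0$ on $[-k_1,k_1]$ and to $1$ outside $(-k_2,k_2)$. The functions $m_j(k)=\eta(k)(k_0/k)^{2j}$ satisfy $\sup_{j\ge1}\|m_j\|_*<\infty$. For large $n$, \eqref{eq:gap} gives $m_j(\sqrt\cA/n)D_n=(k_0n)^{2j}\cA^{-j}D_n$. Let $u_{j,n}$ be this function, magnified in the same way as $D_n$, and put $u_{0,n}=d_n$. By \eqref{eq:mult}, for $j\ge1$,
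\begin{equation}\label{eq:chain}
-(r_nu_{j,n}')'=k_0^2\,r_nu_{j-1,n},\qquad\int_{-R}^Ru_{j,n}^2r_n\,ds\le CR^3\quad(1\le R\le\pi n),
\end{equation}
where $C$ does not depend on $j$, $n$ or $R$. Integrating the equation gives
$$u_{j,n}(s)=\alpha_n+\beta_n\int_0^s\frac{dt}{r_n(t)}-k_0^2\int_0^s\frac1{r_n(t)}\int_0^tr_n(y)u_{j-1,n}(y)\,dy\,dt .$$
If $u_{j-1,n}$ converges locally boundedly and almost everywhere, the last term converges locally uniformly. The bound in \eqref{eq:chain} with $R=1$ then shows that $(\alpha_n,\beta_n)$ is bounded. So $u_{j,n}$ converges locally uniformly along a subsequence.

By induction and diagonal extraction, we obtain functions $u_j$ with $u_0=d$, $-u_j''=k_0^2u_{j-1}$ and $\int_{-R}^Ru_j^2\le CR^3$ for $R\ge1$. If $\hat g\in C_c^\infty(-k_0,k_0)$, then $(-k_0^{-2}\partial^2)^jg\to0$ in the Schwartz space. Hence
$$\int d(s)g(s)\,ds=\int u_j(s)\,(-k_0^{-2}\partial^2)^jg(s)\,ds\longrightarrow0\qquad(j\to\infty).$$
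As $k_0<2$ is arbitrary, the proof is complete.
\end{proof}

\begin{lem}[Rigidity]\label{lem:rigid}
Let $(\sigma,d)$ be as in Lemma~\ref{lem:limit}. If $\sigma$ vanishes on $(c-\frac\pi2,c+\frac\pi2)$, then $\sigma=\pi\sum_{k\in\Z}\delta_{c+\pi/2+k\pi}$, and $d(s)=s-c$ on that interval. In particular, $\sigma$ does not vanish on any interval longer than $\pi$.
\end{lem}

\begin{proof}
The Fourier transform of $\sigma-ds=-d'$ vanishes on $(-2,2)$. It follows that $\int g\,d\sigma=\int g\,ds$ for every continuous $g$ with $g(s)=O(s^{-2})$ at infinity and $\operatorname{supp}\hat g\subset[-2,2]$. To see this, take a Schwartz function $\chi$ with $\chi(0)=1$ and $\operatorname{supp}\hat\chi\subset[-1,1]$, test against $g((1-\epsilon)s)\chi(\epsilon s)$, and let $\epsilon\to0$ by dominated convergence.

We may assume $c=0$. The function $g(s)=\cos^2(s)/(\pi^2/4-s^2)$ is admissible. It is non-positive outside $(-\frac\pi2,\frac\pi2)$ and its zeros are the points $s_k=\frac\pi2+k\pi$. Poisson summation gives $\int g\,ds=\pi\sum_kg(s_k)=0$. Hence $\sigma$ is carried by the points $s_k$. Testing against $\sin^2(s-s_k)/(s-s_k)^2$ shows that each of them has mass $\pi$. Thus $d$ is $\pi$-periodic. Its mean is zero because $\hat d$ vanishes near the origin, and this determines $d$.
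\end{proof}

\subsection{Proof of (i) and (ii)}

The $2n$ nodes on $\T$ bound $2n$ open arcs, which we call \emph{gaps}. Let $I_n(x)$ be the gap containing $x$ and $c_n(x)$ its midpoint. Define the sawtooth function
$$S_n(x)=\pi\,\frac{x-c_n(x)}{|I_n(x)|}.$$
For $x\in(0,\pi)$, let $i(x)$ be the index of the nearest node.

\begin{prop}\label{prop:saw}
For $\mu\in\cR$, we have $\sum_{I}\big||I|-\pi/n\big|\to0$, where the sum runs over the gaps. Moreover $nD_n/\rho-S_n\to0$ and $w_{i(\cdot)}/|V_{i(\cdot)}|\to\rho$ in Lebesgue measure on $(0,\pi)$.
\end{prop}

\begin{proof}
We use the following remark twice. Let $\Omega_n\subset(0,\pi)$ be measurable. Suppose that, for almost every $x$, there is no infinite sequence of integers along which $x\in\Omega_n$ and $G_n(x)$ stays bounded. Then $|\Omega_n|\to0$. Indeed, $|\Omega_n\cap\{G_n\le t\}|\to0$ for each $t$ by dominated convergence, and \eqref{eq:weak} controls the rest.

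Put $\gamma_n(x)=n|I_n(x)|$. By Lemmas~\ref{lem:limit} and~\ref{lem:rigid}, the remark applies to $\Omega_n=\{\gamma_n>\pi+\epsilon\}$. Hence the bounded function $(1/\pi-1/\gamma_n)_+$ tends to $0$ in $L^1(\T)$. There are exactly $2n$ gaps, so $\int_\T dx/\gamma_n=2=\int_\T dx/\pi$. Consequently
$$\frac1\pi\sum_I\Big||I|-\frac\pi n\Big|=\int_\T\Big|\frac1{\gamma_n}-\frac1\pi\Big|\,dx=2\int_\T\Big(\frac1\pi-\frac1{\gamma_n}\Big)_+dx\longrightarrow0 .$$
The length $|V_i|$ is the average of the lengths of two adjacent gaps, so $\sum_i||V_i|-\pi/n|\to0$ as well. Thus $\gamma_n$ and $n|V_{i(\cdot)}|$ tend to $\pi$ in measure. To prove the remaining claims, we may pass to a subsequence along which both converge almost everywhere.

Take a Lebesgue point $x$ where they converge, and any sequence along which $G_n(x)$ is bounded. After extraction, Lemma~\ref{lem:limit} applies and the magnified gap $n(I_n(x)-x)$ tends to an interval $(c-\frac\pi2,c+\frac\pi2)$, with $|c|\le\frac\pi2$. By Lemma~\ref{lem:rigid}, $\sigma$ is a lattice. It has no atom at $0$, because $\sigma([-R,R])\le CR$. So $|c|<\frac\pi2$ and
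$$nD_n(x)/\rho(x)=d_n(0)\to d(0)=-c=\lim S_n(x).$$
One endpoint of $V_{i(x)}$ is $c_n(x)$. After a further extraction, the magnified cell therefore tends to $[c,c+\pi]$ or to $[c-\pi,c]$. Each of these intervals has $\sigma$-mass $\pi$ and no atom at its endpoints. Hence $nw_{i(x)}/\rho(x)\to\pi$. The remark, applied to $\Omega_n=\{|nD_n/\rho-S_n|+|nw_{i(\cdot)}/\rho-\pi|>\epsilon\}$, ends the proof.
\end{proof}

\begin{prop}\label{prop:g}
Let $\mu\in\cR$ and let $g\ge0$ be measurable on $(0,\pi)$. Then
$$\liminf_{n\to\infty}n^2\int_0^\pi D_n^2\,g\,dx\ge\frac{\pi^2}{12}\int_0^\pi\rho^2g\,dx .$$
If $\Phi=(M\rho)^2g$ satisfies $\int_0^\pi\Phi\log^2(2+\Phi)\,dx<\infty$, the limit exists and equals the right-hand side.
\end{prop}

\begin{proof}
The mean of $S_n^2$ on each gap is $\pi^2/12$, and the length of the longest gap tends to $0$. So $S_n^2\to\pi^2/12$ weakly-$*$ in $L^\infty$. By Proposition~\ref{prop:saw}, $\min(n^2D_n^2/\rho^2,\pi^2)-S_n^2\to0$ boundedly and in measure. Integrating against $\min(\rho^2g,t)$ and letting $t\to\infty$ gives the lower bound.

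For the second claim, note that $\rho^2g\le\Phi$ is integrable and that $n^2D_n^2g-S_n^2\rho^2g\to0$ in measure. It remains to check uniform integrability. Use Lemma~\ref{lem:point}, and distinguish whether $G_n\le(2+\Phi)^4$ or not. For large $n$,
$$n^2D_n^2g\le C\Phi\log^2G_n\le16\,C\,\Phi\log^2(2+\Phi)+C\,G_n^{1/4}\log^2G_n .$$
The first term is a fixed integrable function, and the second is bounded in $L^2$ by \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
The statement on spacings is in Proposition~\ref{prop:saw}. The functions $w_{i(\cdot)}/|V_{i(\cdot)}|$ are probability densities, so they converge to $\rho$ in $L^1$ by Scheff\'e's lemma. This gives the statement on weights. The statements on $\wce(n)$ follow from \eqref{eq:wceE} and Proposition~\ref{prop:g} with $g=1/\rho$. Finally, if $1/s:=2/p+1/q<1$, then $M\rho\in L^p$, and $\Phi\in L^s$ by H\"older's inequality.
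\end{proof}

\subsection{Layered densities and proof of (iii)}

In this subsection we allow densities of any finite mass. Multiplying $\rho$ by a constant multiplies $\sigma_n$ and $E_n$ by that constant. The counterexamples rest on a family for which the quadrature is explicit.

\begin{lem}\label{lem:layer}
Cut $[0,\pi]$ into $n$ cells $J_j$ of length $h=\pi/n$. Suppose that $\rho$ takes the positive values $B_j,A_j,A_j,B_j$ on the four successive quarters of $J_j$. Then $\sigma_n$ puts the mass $\mu(J_j)$ at the midpoint $t_j$ of $J_j$, and
$$E_n\ge\frac{h^3}{32}\sum_j\frac{B_j^2}{A_j}.$$
\end{lem}

\begin{proof}
On $J_j$, let $y$ solve $-(\rho y')'=k^2\rho y$ with $k>0$, be even about $t_j$, and satisfy $y(t_j)=1$. Then $y=\cos k(x-t_j)$ on the two inner quarters. The continuity of $y$ and $\rho y'$ gives
$$(\rho y')(t_j+h/2)=-\tfrac12(A_j+B_j)\,k\sin(kh/2).$$
Any solution $f$ has even part $f(t_j)y$. Since $\mu(J_j)=(A_j+B_j)h/2$, integrating the equation gives
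\begin{equation}\label{eq:cell}
\int_{J_j}f\,d\mu=\mu(J_j)f(t_j)\,\frac{\sin(kh/2)}{kh/2}.
\end{equation}
For $k=2n$, the function $y$ has two zeros in $J_j$, and at both ends of $J_j$ we have $\rho y'=0$ and $y=-A_j/B_j\neq0$. Gluing multiples of these functions produces a solution of \eqref{eq:SL} with $2n$ zeros. Hence $\lambda_{2n}=4n^2$.

For $1\le m<2n$ and $k=\sqrt{\lambda_m}$, the sine in \eqref{eq:cell} is therefore non-zero. Summing over $j$ gives $\sum_j\mu(J_j)\varphi_m(t_j)=0$, which identifies $\sigma_n$. Finally, $D_n$ vanishes at the ends of $J_j$, so $|D_n|\ge B_jh/4$ on the two inner quarters. This gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For fixed $n$, the quantity $E_n$ is continuous in $(\rho,1/\rho)\in L^1\times L^1$. Indeed, along a convergent sequence of densities the eigenvalues converge. The eigenfunctions, normalized by $\varphi_m(0)=1$, then converge uniformly, by continuous dependence for the system satisfied by $(\varphi,\rho\varphi')$. Any weak limit of the quadratures has at most $n$ atoms and is exact, so it is the Poincar\'e quadrature of the limit. Thus the functions $D_n$ converge boundedly and almost everywhere, and $E_n$ converges.

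We choose inductively integers $n_k$, with $n_1\ge4$ and $n_{k+1}$ a multiple of $4n_k$, and put $h_k=\pi/n_k$. Start from $\rho_0=1$. Obtain $\rho_k$ from $\rho_{k-1}$ by assigning values $B_k,A_k,A_k,B_k$, with $A_k\le1\le B_k$, to the quarters of $[h_k,2h_k]$. These intervals are disjoint, and $\rho_k$ satisfies the assumption of Lemma~\ref{lem:layer} for $n=n_k$. Step $k$ moves $(\rho,1/\rho)$ by $O(h_kB_k+h_k/A_k)$ in $L^1\times L^1$. If these moves are small enough, the densities converge, and by continuity the limit satisfies
$$E_{n_k}\ge\frac{h_k^3B_k^2}{64A_k}\qquad\text{for all }k .$$

If $2/p+1/q>1$, choose $0\le\alpha<1/p$ and $0\le\beta<1/q$ (or $\beta=0$ if $q=\infty$) with $2\alpha+\beta>1$. Take $B_k=h_k^{-\alpha}$ and $A_k=h_k^\beta$. Each move is as small as we wish when $n_k$ is large. Since $h_k$ decreases geometrically, $\rho\in L^p$ and $1/\rho\in L^q$. Furthermore $n_k^2E_{n_k}\ge c\,h_k^{1-2\alpha-\beta}\to\infty$.

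For the last claim, first choose the size $\delta_k$ of the $k$-th move. Then take $n_k$ so large that $h_k\le\delta_k$ and $\epsilon_{n_k}^2\le\delta_k^3/k$, and put $B_k=1/A_k=\delta_k/h_k$. This gives $E_{n_k}\ge\delta_k^3/64\ge k\,\epsilon_{n_k}^2/64$. In both cases we normalize $\rho$ and apply \eqref{eq:wceE}.
\end{proof}

\section{Comparison with the optimal kernel quadrature}\label{sec:opt}

The following formula is of Sacks--Ylvisaker type \cite{SY,Ritter}. We include a proof because we need it without regularity assumptions. In this section $[a,b]$ is arbitrary.

\begin{prop}\label{prop:radius}
For $\mu\in\cR$, we have $n\,r(n)\to\frac1{2\sqrt3}\big(\int_a^b\rho^{1/3}dx\big)^{3/2}$.
\end{prop}

\begin{proof}
For an interval $I$, let $c_I$ be the $\nu$-mean of $F$ on $I$, and put $e(I)=\int_I(F-c_I)^2d\nu\le\mu(I)^2\nu(I)$. If $x$ is a Lebesgue point of $\rho$ and $1/\rho$, then $e(I)/|I|^3\to\rho(x)/12$ as $I\ni x$ shrinks. Given a partition, $I(x)$ denotes the interval containing $x$.

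Let $\tau=\rho^{1/3}+\epsilon(\rho+1/\rho)$, and cut $[a,b]$ into $n-1$ intervals of equal $\tau$-mass $\delta$. Use their endpoints as nodes, with weights of sum one such that $\sigma([a,x])=c_I$ inside each $I$. By Lemma~\ref{lem:D},
$$r(n)^2\le\sum_Ie(I)=\delta^2\int\delta^{-3}e(I(x))\,\tau(x)\,dx.$$
Here $\delta^{-3}e(I(x))$ is at most $\epsilon^{-3}$ and tends to $\rho/(12\tau^3)$ almost everywhere. So $\limsup n^2r(n)^2\le\frac1{12}(\int\tau)^2\int\rho^{1/3}$, and we let $\epsilon\to0$.

Conversely, given any $n$ nodes, add $O(\sqrt n)$ points to get a partition into $N$ intervals whose mesh tends to $0$. Define $f$ by $f(a)=0$ and $f'=(c_I-F)/\rho$ on each $I$. Then $f$ vanishes at the nodes, and
$$\int f\,d\mu=\int f'^2d\mu=\sum_Ie(I),\qquad\int f^2d\mu\le\max_I\mu(I)\nu(I)\int f'^2d\mu .$$
The squared error is thus at least $(1-o(1))\sum_Ie(I)\ge(1-o(1))N^{-2}(\sum_Ie(I)^{1/3})^3$. Fatou's lemma, applied to $e(I(x))^{1/3}/|I(x)|$, concludes.
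\end{proof}

\begin{cor}\label{cor:opt}
For $\mu\in\cR$,
$$\liminf_{n\to\infty}\frac{\wce(n)}{r(n)}\ge\ell\,\Big(\int_a^b\rho^{1/3}dx\Big)^{-3/2},$$
and this is the limit under the assumption of Theorem~\ref{thm:main}(ii). Hence $\wce(n)/r(n)\to1$ if and only if $\mu$ is uniform.

If $\rho$ lies between two positive constants, the Gaussian quadrature $\tilde\sigma_n$ of the Neumann eigenfunctions of $-(\rho^{1/3}\varphi')'=\lambda\rho\varphi$ satisfies $\wce(\tilde\sigma_n)/r(n)\to1$.
\end{cor}

\begin{proof}
The first part follows from Theorem~\ref{thm:main}, Proposition~\ref{prop:radius} and H\"older's inequality $\int\rho^{1/3}\le\ell^{2/3}$, which is strict unless $\rho$ is constant.

For the second part, use the variable $y=\int_a^x\rho^{1/3}$, which ranges over an interval of length $\tilde\ell=\int_a^b\rho^{1/3}$. In this variable $\mu$ has density $\tilde\rho=\rho^{2/3}$, and $\tilde\sigma_n$ is its Poincar\'e quadrature. Let $\tilde D_n$ be the corresponding difference of distribution functions. By Lemma~\ref{lem:D} and the rescaled form of Proposition~\ref{prop:g},
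$$\wce(\tilde\sigma_n)^2\le\int\tilde D_n^2\,\frac{dx}\rho=\int\tilde D_n^2\,\tilde\rho^{-2}dy\sim\frac{\tilde\ell^3}{12n^2}\sim r(n)^2.\qedhere$$
\end{proof}

\begin{rem}
The modified eigenvalue problem is the one attached to the Poincar\'e inequality with weight $\rho^{-2/3}$. See \cite{HJR} for weighted Poincar\'e inequalities in sensitivity analysis.
\end{rem}

\section{The case of a regular density}\label{sec:reg}

\subsection{Nodes, weights and second term of the error}

Let $\omega=\pi/\ell$ and $t_i=a+(i-\frac12)\ell/n$. Expand $\log\rho(x)=a_0+\sum_{k\ge1}a_k\cos(k\omega(x-a))$, and define
$$\theta(x)=\frac14\sum_{k\ge1}a_k\sin(k\omega(x-a)),\qquad\kappa=\frac1\omega\int_a^b\theta'\,d\mu .$$

\begin{thm}\label{thm:reg}
Assume that $\rho$ is positive and absolutely continuous on $[a,b]$, and that $\rho'$ has bounded variation. Then the zeros of $\varphi_n$ are $t_i+O(n^{-2})$, uniformly in $i$, whereas the Poincar\'e quadrature satisfies
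\begin{gather}
\sum_{i=1}^n\Big(x_i-t_i+\frac{\theta(t_i)}{n\omega}\Big)^2=O(n^{-3}),\label{eq:nodes}\\
\sum_{i=1}^n\Big(w_i-\frac\ell n\rho(x_i)\Big)^2=O(n^{-3}),\label{eq:weights}\\
\wce(n)=\frac{\ell}{2\sqrt3\,n}\Big(1-\frac\kappa n+O(n^{-2})\Big).\label{eq:two}
\end{gather}
Moreover $\kappa>0$ unless $\mu$ is uniform.
\end{thm}

\begin{example}[Truncated exponential distribution]
For $\rho\propto e^{-x}$ one finds
$$\theta(x)=\frac\ell{\pi^2}\sum_{k\text{ odd}}\frac{\sin(k\omega(x-a))}{k^2},$$
which is positive on $(a,b)$. To leading order, the nodes thus lie to the left of the zeros of $\varphi_n$, on the side where the density is larger. In the interior, the shift is a fraction of the spacing that does not vanish as $n\to\infty$. This explains the drift observed in \cite{RLG}.
\end{example}

We take $[a,b]=[0,\pi]$ and work again on $\T$. From now on $R=\sqrt\rho$, $h=\pi/n$ and $Y=D_n/R$. The norm is that of $L^2(\T,dx)$, and $\Pi_N$ is the projection on frequencies $|k|<N$. Constants depend on $\rho$, and $n$ is large.

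\subsection{Reduction to a polynomial Gaussian quadrature}

\begin{lem}\label{lem:low}
The zeros of $\varphi_n$ are $t_i+O(n^{-2})$, and $\|\Pi_{2n}Y\|=O(n^{-2})$.
\end{lem}

\begin{proof}
The function $\beta=R'/R$ has bounded variation. For $m\ge1$ and $k=\sqrt{\lambda_m}$, introduce Pr\"ufer variables by $R\varphi_m=\varrho\cos\vartheta$ and $y_m:=R\varphi_m'/k=-\varrho\sin\vartheta$. With a suitable sign for $\varphi_m$,
$$\vartheta'=k-\beta\sin2\vartheta,\qquad\varrho'=\beta\varrho\cos2\vartheta,\qquad\vartheta(0)=0,\qquad\vartheta(\pi)=m\pi .$$
Writing $k=\vartheta'+\beta\sin2\vartheta$ and integrating by parts gives $k\int_0^x\beta\sin2\vartheta=O(1)$. Hence $\lambda_m=m^2+O(1)$ and $\vartheta(x)=mx+O(1/m)$, which locates the zeros. Since $\int_0^\pi\varrho^2=2$, the functions $y_m$ are uniformly bounded.

The $y_m$ are orthonormal in $L^2(0,\pi)$ and vanish at the endpoints. They satisfy $-y_m''+Qy_m=\lambda_my_m$, where $Q=\beta^2-\beta'$ is a finite measure. So $(\lambda_m-j^2)\int_0^\pi y_m\sin(jx)\,dx=O(1)$, and
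$$\Big|\int_0^\pi y_m\sin(jx)\,dx\Big|\le\frac C{n(m-j)}\qquad(1\le j<2n\le m).$$
By Lemma~\ref{lem:D}, the odd function $Y$ lies in the closed span of $(y_m)_{m\ge2n}$. Hilbert's inequality now gives $\|\Pi_{2n}Y\|\le C\|Y\|/n$. Finally, $\|Y\|^2=2E_n=O(n^{-2})$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:nodes}]
From $D_n'=\mu-\sigma_n$ we get $\sigma_n/R=R-Y'-\beta Y$ on $\T$. Define the even function
$$W=R-\Pi_{2n}(Y'+\beta Y).$$
By Lemma~\ref{lem:low} and Bernstein's inequality, $\|W-R\|=O(1/n)$, $\|W'\|=O(1)$ and $\|W-R\|_\infty=O(n^{-1/2})$. In particular $W$ is bounded below by a positive constant. The measures $\sigma_n/R$ and $W\,dx$ agree on trigonometric polynomials of degree less than $2n$. Hence $\prod_{i=1}^n(\cos x-\cos x_i)$ is, up to a factor, the only cosine polynomial of degree at most $n$ that is $W$-orthogonal to those of degree less than $n$.

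Write $\log W=\sum_{k\ge0}b_k\cos kx$ and $S=\exp(\frac12\sum_{k\ge0}b_ke^{ikx})=\sqrt W e^{i\theta_n}$. The functions $S$, $1/S$ and $\theta_n$ are bounded in $H^1(\T)$. Since conjugation is a contraction of $L^2$, we have $\|\theta_n-\theta\|\le\frac12\|\log W-\log R\|=O(1/n)$. Consider
$$f=\mathrm{Re}\,(e^{inx}/\bar S)=W^{-1/2}\cos(nx+\theta_n)=\sum_{j\ge0}s_j\cos((n-j)x),$$
where the $s_j$ are the (real) Fourier coefficients of $1/S$. The function $fW=\mathrm{Re}\,(e^{inx}S)$ has no frequency $|k|<n$. So the $W$-orthogonal projection $P$ of $f$ on cosine polynomials of degree at most $n$ is a multiple of $\prod_i(\cos x-\cos x_i)$.

The terms of $f$ with $j\le2n$ are unchanged by this projection. The sum of the others has norm $O(1/n)$, and its derivative has norm $O(1)$. With Bernstein's inequality, we get $\|P-f\|=O(1/n)$ and $\|P'-f'\|=O(1)$. Replacing $\theta_n$ by $\theta$ produces an error with the same two bounds. Thus
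$$\sqrt W\,P=\cos(nx+\theta)+\varepsilon,\qquad\|\varepsilon\|=O(1/n),\qquad\|\varepsilon'\|=O(1).$$

Let $\delta_i$ be the supremum of $|\varepsilon(x)|+|\theta(x)-\theta(t_i)|$ over $|x-t_i|\le(\|\theta\|_\infty+1)/n$. These intervals have bounded overlap, so
$$\sum_i\delta_i^2\le C\Big(n\|\varepsilon\|^2+\frac{\|\varepsilon'\|^2+\|\theta'\|^2}n\Big)=O(1/n).$$
Put $t_i^*=t_i-\theta(t_i)/n$. At $x=t_i^*+s/n$ with $|s|\le1$, the function $\sqrt WP$ differs from $(-1)^i\sin s$ by at most $\delta_i$. Hence $P$ is not identically zero, and it has a zero within $2\delta_i/n$ of $t_i^*$. As $\theta$ is continuous and vanishes at $0$ and $\pi$, these $n$ zeros are distinct, increasing in $i$, and lie in $(0,\pi)$. They are therefore the nodes, and \eqref{eq:nodes} follows.
\end{proof}

\subsection{Weights and quadrature error}

Index the nodes and the points $t_i$ on $\T$ by $i$ modulo $2n$. Let $I_i=(x_i,x_{i+1})$, with length $h_i$ and midpoint $c_i$, and put $e_i=D_n(c_i)$. Let $X(t)=t+u(t)/n$ be the piecewise linear map with $X(t_i)=x_i$. By \eqref{eq:nodes} and $\theta\in H^1(\T)$,
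\begin{equation}\label{eq:u}
\|u+\theta\|=O(1/n),\qquad\|u\|_\infty+\|u'\|=O(1),\qquad\sum_i(h_i-h)^2=O(n^{-3}).
\end{equation}
In particular $X'\to1$ uniformly.

\begin{lem}\label{lem:mid}
We have $\sum_ie_i^2=O(n^{-3})$.
\end{lem}

\begin{proof}
On $I_i$, put $Z=e_i/R(c_i)$ and $\Sigma(x)=R(x)(x-c_i)$. Since $\rho$ is Lipschitz,
\begin{equation}\label{eq:YZ}
Y=Z\,(1+O(1/n))+\Sigma+O(n^{-2}).
\end{equation}

We first show that, for every trigonometric polynomial $g$ of degree less than $3n/2$,
\begin{equation}\label{eq:Sigma}
\Big|\int_\T\Sigma\,g\,dx\Big|\le Cn^{-2}\|g\|.
\end{equation}
Let $z(t)=t-(t_i+t_{i+1})/2$ on $(t_i,t_{i+1})$. Then $|z|\le h$, and the frequencies of $z$ lie in $2n\Z\setminus\{0\}$. The substitution $x=X(t)$ turns the integral into $\int R(X)X'^2z\,g(X)\,dt$. By \eqref{eq:u}, $\|R(X)X'^2-R\|=O(1/n)$. Up to $O(n^{-2})\|g\|$, the integral is thus
$$\int_\T R\,z\,g(t+u/n)\,dt=\sum_{j\ge0}\frac1{j!}\int_\T(Ru^j)\,\frac{z\,g^{(j)}}{n^j}\,dt .$$
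The function $zg^{(j)}/n^j$ has norm at most $h(3/2)^j\|g\|$ and only frequencies $|k|>n/2$. The part of $Ru^j$ at those frequencies has norm at most $2\|(Ru^j)'\|/n\le C^{j+1}/n$. Summing over $j$ proves \eqref{eq:Sigma}.

Now let $g_0=Z\sin(\pi(x-x_i)/h_i)$ on $I_i$, and $g=\Pi_{3n/2}g_0$. Then $\|g\|\le\|Z\|$, $\int Zg_0=\frac2\pi\|Z\|^2$ and
$$\|g_0-g\|\le\frac2{3n}\|g_0'\|=\Big(\frac{\sqrt2}3+o(1)\Big)\|Z\|.$$
Since $2/\pi-\sqrt2/3>1/10$, we have $\int Zg\ge\|Z\|^2/10$. On the other hand, $\int Yg=O(n^{-2})\|Z\|$ by Lemma~\ref{lem:low}. With \eqref{eq:YZ} and \eqref{eq:Sigma}, this gives $\|Z\|^2/10\le Cn^{-2}\|Z\|+C\|Z\|^2/n$. Hence $\|Z\|=O(n^{-2})$, which is the claim.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:reg}]
We have $w_i=\mu(V_i)+e_{i-1}-e_i$ and $\mu(V_i)=\rho(x_i)(h_{i-1}+h_i)/2+O(n^{-2})$. So \eqref{eq:weights} follows from \eqref{eq:u} and Lemma~\ref{lem:mid}.

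Let $v_i$ be $h$ plus the variation of $\rho'$ on $I_i$, so that $\sum_iv_i=O(1)$. On $I_i$, we have $\rho(x)=\rho(c_i)+\rho_i'(x-c_i)+O(hv_i)$ for some bounded numbers $\rho_i'$. Terms that are odd in $x-c_i$ integrate to zero, and we obtain
$$\int_{I_i}(F-F(c_i))^2d\nu=\frac{\mu(I_i)h_i^2}{12}+O(h^4v_i),\qquad\int_{I_i}(F-F(c_i))\,d\nu=O(h^3),$$
where $F$ is extended as a primitive of $\rho$. Since $D_n=e_i+F-F(c_i)$ on $I_i$, Lemma~\ref{lem:mid} yields
$$2E_n=\frac1{12}\sum_i\mu(I_i)h_i^2+O\Big(h^4+h^3\sum_i|e_i|+h\sum_ie_i^2\Big)=\frac{h^2}{12}\int_\T\rho(X)X'^3dt+O(n^{-4}).$$
Write $X'^2=1+2u'/n+u'^2/n^2$. We have $\int_\T\rho(X)X'dt=2$ and $\|\rho(X)X'-\rho\|=O(1/n)$. So the last integral is $2+\frac2n\int_\T\rho u'+O(n^{-2})$. By \eqref{eq:u},
$$\int_\T\rho u'=-\int_\T\rho'u=\int_\T\rho'\theta+O(1/n)=-2\kappa+O(1/n).$$
Therefore $E_n=\frac{h^2}{12}(1-2\kappa/n+O(n^{-2}))$, and \eqref{eq:two} follows from \eqref{eq:wceE}.

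Finally, $\theta'=\frac14\sum_kka_k\cos kx$. Douglas' formula for the $H^{1/2}(\T)$ inner product gives
$$\kappa=\frac12\int_\T\rho\,\theta'\,dx=\frac1{16\pi}\iint_{\T^2}\frac{(\rho(x)-\rho(y))(\log\rho(x)-\log\rho(y))}{|e^{ix}-e^{iy}|^2}\,dx\,dy .$$
This is positive unless $\rho$ is constant.
\end{proof}

\end{document}
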